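# Removing the estimation bias in high-temperature inverse Ising problems with a Curie–Weiss cost function

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a local cost function for the inverse Ising problem can be free of bias when the dataset size $M$ is proportional to the number of spins $N$. We consider zero-field teachers satisfying a concentration condition, which holds on every graph of maximum degree $d$ when $(d-1)\tanh\max|J_{ij}|<1$. We prove that such a cost exists once $\alpha=M/N$ exceeds an explicit teacher-dependent threshold, about $2.2$ for weak couplings. It is obtained from the pseudolikelihood by replacing $\tanh u$ with the solution of $m=\tanh(u+am)$. The cost is convex, and $a$ can be tuned from the data alone. All couplings of a given spin are then estimated consistently, with or without loops, and a single scalar equation gives the learning curve. This cost has the least error among smooth convex costs satisfying a calibration condition.

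Rescaling the pseudolikelihood estimator cannot achieve the same. For large fixed $\alpha$ and weak couplings $K$, its leading bias on a non-edge is a sum over triples of disjoint paths. This bias is of order $K^{10}$ at distance two on the square lattice. On some bounded-degree ferromagnets it exceeds the estimates of all true couplings of the spin.

## 1 Introduction

The inverse Ising problem is the task of recovering the couplings of a spin system from independent snapshots. It is used to infer networks from biological data, where the number of snapshots is often comparable to the number of spins.

Because the likelihood is intractable for large systems, the couplings of each spin are usually estimated separately by minimizing a local cost function. The pseudolikelihood (PL) is the standard choice [2,3]. Its estimator is biased when $\alpha=M/N$ stays finite. For dense teachers the bias is a common factor multiplying all couplings, and the best cost function has been determined within replica theory [4,5].

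Abbara, Kabashima, Obuchi and Xu [1] extended this analysis to sparse teachers. On tree-like graphs they found that true couplings are inflated, while absent couplings are estimated without bias. They noted that the second conclusion may fail in the presence of loops, although their simulations on the square lattice showed no such effect. They also found that the size of the bias changes with the cost function. This suggests a question: can the cost function be chosen so that the bias vanishes altogether, whatever the graph?

The present paper answers this question for high-temperature teachers and $\alpha$ above an explicit threshold. We construct a convex cost with one parameter and show that the data determine the value at which the bias is zero (Theorem 1). We prove that it is optimal among calibrated costs (Theorem 2). We also compute the PL bias on non-edges at weak coupling (Theorem 3), which shows why a rescaling is not enough.

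Section 2 fixes the setting and the equations of state. Section 3 treats the new cost function, and Section 4 compares it with PL on loopy graphs. Section 5 discusses earlier work and limitations. The longer computations are in the appendices.

## 2 Formulation

### 2.1 Inference framework

The teacher is the distribution $P\propto\exp(\sum_{i<j}J^*_{ij}s_is_j)$ of $N=n+1$ spins $s_0,\dots,s_n$. We focus on spin $0$ and write $s=(s_1,\dots,s_n)$, $J^*=(J^*_{0j})_j$ and $h=J^*\cdot s$, so that
$$P(s_0\mid s)=\frac{e^{s_0h}}{2\cosh h}.\tag{1}$$
Put $x=s_0s$. Given $M=\lceil\alpha n\rceil$ independent samples, with $\alpha>1$ fixed, the estimator associated with a cost $\ell$ is
$$\hat J=\arg\min_J\sum_{\mu=1}^M\ell(J\cdot x_\mu).\tag{2}$$
PL corresponds to $\ell_0(u)=-u+\log2\cosh u$. Accuracy is measured by the residual sum of squares $\mathcal E=|\hat J-J^*|^2$.

A cost is *admissible* if it is $C^3$, satisfies $\ell'<0<\ell''$, and has bounded first three derivatives. It may depend on $N$, provided that these bounds, and the lower bounds for $-\ell'$ and $\ell''$ on compact sets, are uniform.

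Throughout, $z$ is an independent standard Gaussian variable and $t_\pm=\max(\pm t,0)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_p$ for the Euclidean, operator and $L^p$ norms. The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $N$.

### 2.2 Teacher-student scenario

Let $C=\mathbb E\,ss^\top$ and $\xi=C^{-1/2}x$, so that $\mathbb E\,\xi\xi^\top=I$. A sequence of teachers is *regular* if, for some constant $A$:

- **(T1)** $\mathbb Eh^2\le A$ and $C\succeq I/A$;
- **(T2)** $\mathbb E\exp((v\cdot\xi)^2/A)\le2$ for every unit vector $v$;
- **(T3)** $\sup_{\|B\|\le1}\mathbb E|\xi^\top B\xi-\operatorname{Tr}B|=o(n)$.

**Lemma 1.** *Suppose that all degrees are at most $d$ and $|J^*_{ij}|\le K$. The teachers are regular if either (a) $(d-1)\tanh K<1$, or (b) all couplings are nonnegative and $\max_i\sum_j\mathbb Es_is_j$ is bounded.*

The proof is in Appendix A. Case (a) includes the regular random graphs and the square lattice at the couplings simulated in [1].

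We will use one consequence of (T2) several times. If $\psi$ is convex and $\psi''$ is bounded below on compact sets, then $w\mapsto\mathbb E\psi(\xi\cdot w+\sigma z+a)$ is uniformly strongly convex for bounded $(w,\sigma,a)$. Indeed, the event that the argument is large contributes little to $\mathbb E(v\cdot\xi)^2=1$.

### 2.3 Equations of state

The order parameters are a mean estimate $\bar J\in\mathbb R^n$ and two numbers $Q,\chi>0$. Put $y=\bar J\cdot x+\sqrt Qz$, and define $u$ and $f$ by
$$u+\chi\ell'(u)=y,\qquad f(y)=\ell'(u).$$
Then $f'(y)=\ell''(u)/(1+\chi\ell''(u))$. The equations of state are
$$\text{(a) }\ \mathbb E[f(y)x]=0,\qquad\text{(b) }\ \alpha\chi\,\mathbb Ef'(y)=1,\qquad\text{(c) }\ Q=\alpha\chi^2\,\mathbb Ef(y)^2.\tag{3}$$
These are the equations of [1], with a mean estimate allowed on every site.

Define the *effective cost* $\phi$, up to a constant, by $\phi'(t)=\mathbb Ef(t+\sqrt Qz)$. It is strictly convex, and (3a) says that $\bar J$ minimizes $\mathbb E\phi(J\cdot x)$. A sequence of solutions is *bounded* if $\bar J^\top C\bar J$, $Q$ and $\chi$ are bounded in $N$.

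**Proposition 1.** *For an admissible cost, (3) has at most one solution. Suppose that the teachers are regular and (3) has bounded solutions. Then (2) has a unique minimizer with probability tending to one, and the following quantities tend to zero in probability:*
$$\max_j|\hat J_j-\bar J_j|,\qquad(\hat J-\bar J)^\top C(\hat J-\bar J)-Q,\qquad|\hat J-\bar J|^2-\frac Qn\operatorname{Tr}C^{-1}.$$
*So does $M^{-1}\sum_\mu F(\hat J\cdot x_\mu)-\mathbb EF(u)$, for uniformly bounded and uniformly Lipschitz $F$.*

The proof is in Appendix B. In view of this result, we call a cost *unbiased* when $\bar J=J^*$.

## 3 Details of the unbiased cost function

### 3.1 The Curie–Weiss cost

Let $S(m)=-\sum_\pm\frac{1\pm m}2\log\frac{1\pm m}2$. For $0\le a<1$ define
$$\ell_a(u)=\max_{|m|\le1}\Big\{(m-1)u+S(m)+\frac a2(m^2-1)\Big\}.\tag{4}$$
The case $a=0$ is PL. The maximizer is the magnetization of a Curie–Weiss model in the field $u$:
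$$m=\tanh(u+am),\qquad\ell_a'=m-1,\qquad\ell_a''=\frac{1-m^2}{1-a(1-m^2)}.\tag{5}$$
These costs are uniformly admissible for $a\le1-\delta$, where $\delta>0$ is fixed. They also satisfy $2u_-\le\ell_a(u)\le\ell_0(u)$.

The construction rests on a Nishimori-type identity.

**Lemma 2.** *Let $a>0$, $g=s_0h+a+\sqrt az$ and $m=\tanh g$. For every bounded odd function $G$,*
$$\mathbb E[(1-m)x]=0,\qquad\mathbb E[(1-m)G(g)]=0.\tag{6}$$

*Proof.* The variable $W=s_0g$ equals $h+as_0+\sqrt az'$, where $z'=s_0z$ is an independent standard Gaussian. By (1),
$$P(s_0\mid s,W)\propto e^{s_0h}e^{-(W-h-as_0)^2/2a}\propto e^{s_0W}.$$
Thus $s_0-\tanh W$ has conditional mean zero given $(s,W)$. The two expectations in (6) are its correlations with $s$ and with $G(W)$. ∎

Define
$$\mathcal M(a)=\mathbb E\operatorname{sech}^2(s_0h+a+\sqrt az).$$
Taking $G=\tanh$ in (6) gives $\mathbb E(1-m)^2=\mathbb E(1-m^2)=\mathcal M(a)$.

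Now use the cost $\ell_a$ and try $\bar J=J^*$ and $Q=\chi=a$. The relation $u+a(m-1)=y$ turns (5) into $m=\tanh(y+a)$. Hence $f(y)=\tanh(y+a)-1$, and (3a) holds by Lemma 2. Moreover $\mathbb Ef'=\mathbb Ef^2=\mathcal M(a)$, so (3b) and (3c) both reduce to
$$\alpha\,a\,\mathcal M(a)=1.\tag{7}$$
At a root of (7), the cost $\ell_a$ is therefore unbiased. No property of the graph has been used.

Gaussian integration by parts gives $\mathcal M'=-\mathbb E[(1-m^2)(2m+1-3m^2)]$. By (6) with $G=\tanh\cdot\operatorname{sech}^2$, the term $2m$ can be replaced by $2m^2$. Consequently
$$\mathcal M'=-\mathbb E(1-m^2)^2,\qquad(a\mathcal M)'=\mathbb E\big[(1-m^2)(1-a(1-m^2))\big]>0\quad(a\le1).\tag{8}$$
So (7) has a root $a_*\in(0,1)$ exactly when $\alpha>1/\mathcal M(1)$, and this root is unique.

### 3.2 Tuning from the data

The root $a_*$ depends on the teacher, but it can be recognized from the fit. Let $\hat J(a)$ be the estimator for $\ell_a$, and put $m_\mu=1+\ell_a'(\hat J(a)\cdot x_\mu)$. Define
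$$D(a)=\Big|\frac{\alpha a}M\sum_\mu(1-m_\mu^2)-1\Big|+\Big|\frac{\alpha a}M\sum_\mu(1-m_\mu)^2-1\Big|,\tag{9}$$
with $D(a)=\infty$ if the estimator does not exist. Let $\hat a$ minimize $D$ on $[0,1-\delta]$.

**Theorem 1.** *Let the teachers be regular, and fix $\delta\in(0,1)$. Suppose that $\alpha(1-\delta)\mathcal M(1-\delta)\ge1$ for all $N$, that is, $a_*\le1-\delta$. Then $\hat J(\hat a)$ exists with probability tending to one, and in probability*
$$\hat a-a_*\to0,\qquad\max_j|\hat J_j(\hat a)-J^*_j|\to0,\qquad\mathcal E-\frac{a_*}n\operatorname{Tr}C^{-1}\to0.$$

The proof needs solutions of (3) also for mistuned $a$. They are provided by the next lemma, proved in Appendix C. Its hypothesis is the analogue of the non-separability condition of Candès and Sur [6].

**Lemma 3.** *Assume (T1), (T2) and, for some $\epsilon>0$,*
$$\inf_w\|(\xi\cdot w+z)_-\|_2\ge(1+\epsilon)/\sqrt\alpha.\tag{10}$$
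*Then (3) has a solution for every $\ell_a$ with $0\le a<1$, bounded in terms of $A$ and $\epsilon$ only.*

*Proof of Theorem 1.* We first verify (10). Take the solution at $a_*$. It satisfies $f<0$, $\|f\|_2\le1$, $\mathbb Ef\xi=0$ and $\mathbb Efz=\sqrt{a_*}\,\mathcal M(a_*)=\|f\|_2/\sqrt\alpha$. For $Y=\xi\cdot w+z$ we obtain
$$\|f\|_2\|Y_-\|_2\ge\mathbb E|f|Y_-=\|f\|_2/\sqrt\alpha+\mathbb E|f|Y_+.$$
By (1) and (T1), the event $\{h^2\le2A,\ \xi\cdot w\ge0,\ 1\le z\le2\}$ has probability $\gtrsim1$, uniformly in $w$. On this event $|f|Y_+\gtrsim1$. This proves (10).

Next let $(\bar J,Q,\chi)$ be the solution for some $a\in[0,1-\delta]$, and put $m=1+f(y)$ and $r=1-m^2$. Let $\bar D(a)$ be (9) with the sample averages replaced by expectations. We claim that
$$\bar D(a)\gtrsim|a-a_*|,\qquad\text{uniformly in }a.\tag{11}$$
We may assume $\eta=\bar D(a)\le1/2$. Then both $a$ and $\mathbb Er$ are at least $1/(2\alpha)$. Since $f'=r/(1+(\chi-a)r)$, equation (3b) gives
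$$1-\alpha a\,\mathbb Er=\alpha(\chi-a)\,\mathbb E\frac{r(1-ar)}{1+(\chi-a)r}.$$
The last expectation is $\gtrsim1$, so $\chi=a+O(\eta)$. Then (3c) gives $Q=a+O(\eta)$.

By (5), $\operatorname{artanh}m=y+a+(a-\chi)(m-1)$. Thus $m$ differs from $\tanh(\bar J\cdot x+a+\sqrt az)$ by $O(\eta)$ in $L^2$. By (3a), the gradient of
$$w\mapsto\mathbb E\ell_0(\xi\cdot w+a+\sqrt az)$$
at $C^{1/2}\bar J$ has norm $O(\eta)$. By Lemma 2, this gradient vanishes at $C^{1/2}J^*$. Strong convexity gives $|C^{1/2}(\bar J-J^*)|=O(\eta)$, and hence $\alpha a\mathcal M(a)=1+O(\eta)$. Finally, (8) gives $(a\mathcal M)'\ge\delta\mathcal M(1-\delta)\ge\delta/\alpha$ on $[0,1-\delta]$, which proves (11).

To pass to the data, take a grid in $[0,1-\delta]$ of small fixed mesh $\tau$ that contains $a_*$. Proposition 1 applies at the grid points. There the estimators exist, $C^{1/2}\hat J(a)$ is bounded, and $D-\bar D\to0$.

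By Lemma 4 in Appendix B, the normalized empirical costs are uniformly strongly convex in $w=C^{1/2}J$ on bounded sets. Their gradients are uniformly Lipschitz in $a$, because $|\partial_a\ell_a'|\le1/\delta$. Both statements hold with probability tending to one. It follows that $\hat J(a)$ exists for all $a\le1-\delta$, and that $C^{1/2}\hat J(a)$ and $D(a)$ are Lipschitz with constants independent of $N$ and $\tau$.

Since $\bar D(a_*)=0$, (11) now gives $|\hat a-a_*|\lesssim\tau$ with probability tending to one. As $\tau$ is arbitrary, $\hat a-a_*\to0$ and $|\hat J(\hat a)-\hat J(a_*)|\to0$. Proposition 1 at $a_*$ completes the proof. ∎

In particular, if the nonzero couplings of spin $0$ have magnitude at least a fixed $J_{\min}$, thresholding at $J_{\min}/2$ recovers its neighborhood with probability tending to one.

### 3.3 Optimality and applicable range

By (1),
$$\mathbb E[s_0\phi'(s_0h)\mid s]=\frac{e^h\phi'(h)-e^{-h}\phi'(-h)}{2\cosh h}.$$
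We call a solution of (3) *calibrated* if $e^t\phi'(t)$ is even. This is equivalent to requiring that the true couplings minimize $\mathbb E\phi(J\cdot x)$ for every teacher. Sufficiency follows from the display, and necessity from teachers with a single edge.

**Theorem 2.** *The solution for $\ell_{a_*}$ is calibrated. Every calibrated solution for an admissible cost $\ell$ satisfies $\bar J=J^*$ and $\alpha Q\mathcal M(Q)\ge1$. If $\alpha>1/\mathcal M(1)$, it therefore has $Q\ge a_*$, with equality only when $\ell$ is a positive multiple of $\ell_{a_*}$ plus a constant.*

*Proof.* Put $F(g)=f(g-Q)$. A Gaussian change of measure gives
$$e^t\phi'(t)=e^{-Q/2}\,\mathbb E\big[e^{t+\sqrt Qz}F(t+\sqrt Qz)\big].$$
Gaussian convolution preserves parity and is injective on functions of exponential growth. Calibration is therefore equivalent to evenness of $e^gF(g)$. This means $F=(\tanh-1)G$ with $G$ even. For $\ell_{a_*}$ we have $G=1$.

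For a general calibrated solution, $G$ and $G'$ are bounded, as is seen on the negative half-line. We have $\bar J=J^*$, so $y+Q$ is the variable $g$ of Lemma 2 with $a=Q$. Applying (6) to the odd functions $G'$ and $G^2\tanh$ gives
$$\mathbb Ef'=\mathbb E[(1-m^2)G],\qquad\mathbb Ef^2=\mathbb E[(1-m^2)G^2].$$
By (3b), (3c) and the Cauchy–Schwarz inequality,
$$Q=\frac{\mathbb Ef^2}{\alpha(\mathbb Ef')^2}\ge\frac1{\alpha\mathcal M(Q)}.$$
Then (8) gives $Q\ge a_*$. If $Q=a_*$, then $G$ is constant, and (3b) gives $\chi G=a_*$. Inverting $u=y-\chi f(y)$ yields $\ell'=G\ell_{a_*}'$. ∎

Thus a calibrated solution exists when $\alpha>1/\mathcal M(1)$, and none exists when $\alpha<1/\sup_aa\mathcal M(a)$. In the limit of weak couplings, these two thresholds are numerically about $2.2$ and $2.1$.

On a tree-like graph with degree $c$ and couplings $\pm K$, the variable $s_0h$ is a sum of $c$ independent terms $\pm K$ with weights $e^{\pm K}$. With the Bethe value of $\operatorname{Tr}C^{-1}$ quoted in [1], the learning curve reads $\mathcal E=a_*(1+c\sinh^2K)$. For $(c,K)=(3,0.4)$, the threshold $1/\mathcal M(1)$ is about $3.1$.

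## 4 Comparison with the pseudolikelihood on loopy graphs

Let $\Omega$ be the set of neighbors of spin $0$, and let $k\notin\Omega\cup\{0\}$. A *theta graph* is a union of three paths from $0$ to $k$ that share only their endpoints.

For an effective cost $\phi$, write $\phi_i=\phi^{(i)}(0)$ and define
$$b=-\phi_1/\phi_2,\qquad\gamma_\phi=4b+(6b^2\phi_3+2b^3\phi_4)/\phi_2.\tag{12}$$
For $\alpha>2$, let $\gamma(\alpha)$ be this number for the PL solution with all teacher couplings equal to zero.

**Theorem 3.**

*(i) If the teacher's graph contains no theta graph from $0$ to $k$, then $\bar J_k=0$ for every admissible cost and every solution of (3).*

*(ii) Consider PL with fixed $\alpha>2$, on graphs of degree at most $d$. For small $K=\max|J^*_{ij}|$, (3) has bounded solutions. If the smallest theta graphs $\Theta$ from $0$ to $k$ have $L$ edges, then*
$$\bar J_k=\gamma(\alpha)\sum_{|\Theta|=L}\ \prod_{e\in\Theta}J^*_e+o(K^L)\qquad(K\to0),\tag{13}$$
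*uniformly over the graphs for fixed $d$ and $L$. Moreover $\gamma(\alpha)=4/\alpha+O(\alpha^{-2})$, so $\gamma(\alpha)>0$ for all large $\alpha$.*

*(iii) Suppose $\alpha>2$ and $\gamma(\alpha)\ne0$. Let the teacher consist of disjoint copies of the complete bipartite graph $\mathsf K_{2,c}$, with all couplings equal to $K=\kappa/\sqrt c$. Let $0$ and $k$ be the two vertices of degree $c$ in one copy. For every sufficiently small $\kappa>0$ and then every sufficiently large $c$, the PL estimator satisfies*
$$|\hat J_k|>\max_{j\in\Omega}|\hat J_j|$$
*with probability tending to one as $N\to\infty$.*

Parts (ii) and (iii) are proved in Appendix D.

*Proof of (i).* By Menger's theorem, a set $T$ of at most two other vertices separates $k$ from $0$. Let $U$ be the component of $k$ after $T$ is removed. Condition on all spins outside $U$. The conditional mean of $\sum_{j\in U}\bar J_js_j$ depends only on the spins in $T$, and it is odd by spin-flip symmetry. An odd function of at most two spins is linear.

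The conditional mean of $\bar J\cdot x$ is therefore $J'\cdot x$, with $J'$ vanishing on $U$. Unless $\bar J$ already vanishes on $U$, Jensen's inequality gives $\mathbb E\phi(J'\cdot x)<\mathbb E\phi(\bar J\cdot x)$. This contradicts minimality. ∎

Part (i) shows that the absence of bias outside $\Omega$, found in [1] for trees, persists on all outerplanar graphs.

### 4.1 Square lattice case

Consider a large torus with uniform coupling $K$. For $k=(1,1)$, every path of length at most four passes through $(1,0)$ or $(0,1)$. The smallest theta graphs consist of the two paths of length two and one of the two paths of length six that avoid them. For $k=(2,0)$ there is one smallest theta graph, with path lengths $2,4,4$. Hence
$$\bar J_{(1,1)}=(2\gamma(\alpha)+o(1))K^{10},\qquad\bar J_{(2,0)}=(\gamma(\alpha)+o(1))K^{10}.$$
The additional bias anticipated in [1] is therefore present for large $\alpha$ and small $K$. At the value $K=0.2$ used there, $K^{10}\approx10^{-7}$, which is consistent with its not being observed.

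### 4.2 Complete bipartite case

Part (iii) shows that the effect can also dominate the true couplings. On these teachers, no rescaling or thresholding of the PL estimator recovers $\Omega$, although the coupling strength is uniform and the components have bounded size. For large fixed $\alpha$, Theorem 1 applies to the same teachers, and thresholding $\hat J(\hat a)$ succeeds.

## 5 Summary and discussion

We have shown that, for regular teachers and $\alpha$ above an explicit threshold, a self-tuned convex cost removes both the inflation of true couplings and the spurious couplings. The proofs of Theorems 1 and 2 use only (1) and (T1)–(T3). They therefore hold for any logistic regression whose covariates satisfy these conditions, without sparsity and without knowledge of the covariate distribution.

For Gaussian covariates the bias is a scalar factor. It can be removed by rescaling [7,8] or by a tuned penalty [9]. Theorem 3 shows that rescaling does not extend to Ising data.

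Equations like (3) for non-Gaussian data appear in [1,10,11,12]. Among the rigorous results, Zhang et al. [11] treat penalized estimators under a Poincaré inequality in the continuous features, which excludes spins. Park and Lee [12] treat unpenalized logistic regression with a fixed number of non-Gaussian signal components. These works describe the bias of a given cost. Proposition 1 is a version adapted to our setting and serves here as a tool. Its proof follows the leave-one-out method of El Karoui et al. [13].

Several ingredients have precedents. Designing a cost by inverting its Moreau envelope goes back to [14], and was used in [5,15]. The shifted score $\tanh(y+a)-1$ is the conditional score of Stefanski and Carroll [16], with the estimator's own fluctuation playing the role of measurement error. To first order in $a$, (5) is Firth's adjustment [17] with leverage $a(1-m^2)$. At $h=0$, (7) is Tanaka's equation for noiseless CDMA detection [18]. Theorem 3(i) parallels the result of Loh and Wainwright [19] on inverse covariances and singleton separators. Bento and Montanari [20] used $\mathsf K_{2,c}$ as a hard instance for $\ell_1$-regularized learning. To our knowledge, the cost (4), its exact unbiasedness and optimality, and the expansion (13) are new.

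The results have limitations.

- Methods that exploit sparsity recover bounded-degree graphs from $O(\log N)$ samples under suitable conditions [21]. We do not improve that scaling.
- Theorem 2 concerns calibrated costs. An uncalibrated cost adapted to a particular teacher may have smaller error, as the quadratic cost of [4] does for dense teachers.
- We have proved $\gamma(\alpha)\neq0$ only for large $\alpha$.
- Lemma 1 covers neither unbounded degrees nor the whole paramagnetic phase of a spin glass.

It remains open whether the nonconvex range $a>1$ closes the gap between the two thresholds of Section 3.3.

## Appendix A. Regularity of the teacher

Color the graph properly with $d+1$ colors. For any $v$, some color class carries at least $|v|^2/(d+1)$ of its squared norm. The spins of this class are independent given the others. Hence $v^\top Cv\ge|v|^2\operatorname{sech}^2(dK)/(d+1)$. Together with $|h|\le dK$, this gives (T1).

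It remains to prove
$$\log\mathbb Ee^{v\cdot s}\lesssim|v|^2,\qquad\sum_{ijkl}|U_{ijkl}|\lesssim n,\tag{14}$$
where $U$ is the fourth cumulant. The first bound gives (T2) and $\|C\|\lesssim1$. The second then gives (T3), because for symmetric $B$
$$\operatorname{Var}(s^\top Bs)=2\operatorname{Tr}(BC)^2+\sum_{ijkl}B_{ij}B_{kl}U_{ijkl}\lesssim n\|B\|^2.$$

In case (b), Newman's inequality [22] gives $\log\mathbb Ee^{v\cdot s}\le\frac12\sum_{ij}|v_i||v_j|C_{ij}$. Aizenman's tree bound [23] gives $|U_{ijkl}|\le2\sum_pC_{ip}C_{jp}C_{kp}C_{lp}$, with $p$ running over all spins. These imply (14).

In case (a), add arbitrary external fields $H$. By Weitz's construction [24], the magnetization of a spin equals that of the root of its self-avoiding-walk tree, in which certain leaves are frozen and each vertex inherits the field of its original. The cavity fields on this finite tree obey
$$g_v=H_v+\sum_{v'\text{ child of }v}\operatorname{artanh}(\tanh J^*_{vv'}\tanh g_{v'}).$$
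As a function of $g_{v'}$, each summand has first derivative bounded by $\tanh K$ and bounded higher derivatives.

Let $S_p$ be the maximum, over non-root unfrozen vertices, of the sum of the absolute values of all $p$th partial derivatives of $g_v$ with respect to $H$. The chain rule gives
$$S_p\le(d-1)\tanh K\cdot S_p+P_p(S_1,\dots,S_{p-1}),$$
where $P_1=1$ and each $P_p$ is a polynomial depending only on $d$ and $K$. Thus $S_1,S_2,S_3$ are bounded uniformly in $N$ and $H$. The absolute row sums of the second and fourth cumulants are therefore bounded in every field. Since the Hessian of $\log\mathbb Ee^{v\cdot s}$ is the covariance in the field $v$, (14) follows. ∎

## Appendix B. Derivation of the equations of state

We use the coordinates $w=C^{1/2}J$, and let $X$ be the matrix with rows $\xi_\mu$. We need two results on random matrices with independent isotropic rows.

- Under (T2), an $m\times q$ matrix has all singular values within $O(\sqrt q)+t$ of $\sqrt m$, except with probability $2e^{-c't^2}$ [25, Theorem 5.39].
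- Under (T3), the empirical spectrum of the sample covariance matrix converges to the Marchenko–Pastur law [26].

### B.1 Local strong convexity

**Lemma 4.** *Fix $R$. With probability tending to one, $\|X\|\lesssim\sqrt M$ and*
$$M^{-1}\sum_\mu\ell''(\xi_\mu\cdot w)\,\xi_\mu\xi_\mu^\top\gtrsim I$$
*for all $|w|\le R$ and all costs in a uniformly admissible family.*

*Proof.* Choose $\eta>0$ with $1+2\eta<\alpha$. Take disjoint blocks $X_1$ and $X_2$ of $\lceil(1+\eta)n\rceil$ and $\lceil\eta n\rceil$ rows. By the Marchenko–Pastur law, for some $c_1>0$ the expected number of eigenvalues of $X_1^\top X_1$ below $c_1n$ is $o(n)$. Replacing one row changes this number by at most one. By the bounded differences inequality, it is at most $\zeta n$ except with exponentially small probability, for any fixed $\zeta>0$.

Let $E$ be the span of the corresponding eigenvectors. It is independent of $X_2$. For small $\zeta$, again except with exponentially small probability, $|X_2v|\gtrsim\sqrt n|v|$ on $E$ and $\|X_2\|\lesssim\sqrt n$. Decomposing $v$ along $E$ and $E^\perp$ gives $|X_1v|^2+|X_2v|^2\gtrsim n|v|^2$.

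For small $\epsilon$, a union bound extends this estimate to every set of at least $(1-\epsilon)M$ rows. For $|w|\le R$, at most $\|X\|^2R^2/T^2$ rows satisfy $|\xi_\mu\cdot w|>T$. This number is below $\epsilon M$ for a large constant $T$. On the remaining rows $\ell''\gtrsim1$. ∎

### B.2 Removing one sample

Fix $\lambda\in(0,1]$, and let $\hat w$ minimize $\sum_\mu\ell(\xi_\mu\cdot w)+M\lambda|w|^2/2$. In B.2–B.4, $O(\cdot)$ and $o(\cdot)$ hold in every $L^p$, with constants depending on $\lambda$. The letter $B$ denotes a deterministic symmetric matrix of bounded norm. Stationarity and $\|X\|=O(\sqrt M)$ give $|\hat w|=O(1)$.

Let $w^\mu$ and $H_\mu\succeq M\lambda I$ be the minimizer and its Hessian when sample $\mu$ is omitted. Put $y_\mu=\xi_\mu\cdot w^\mu$ and $\chi_\mu=\xi_\mu^\top H_\mu^{-1}\xi_\mu$. Define $\tilde u_\mu$ by $\tilde u_\mu+\chi_\mu\ell'(\tilde u_\mu)=y_\mu$.

Consider the point $w^\mu+q$, where $q=-\ell'(\tilde u_\mu)H_\mu^{-1}\xi_\mu$. The gradient of the full objective there consists only of Taylor remainders, so its norm is
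$$\lesssim\|X\|\Big(\sum_{\nu\ne\mu}(\xi_\nu\cdot q)^4\Big)^{1/2}=O(1).$$
Here we used $\xi_\nu\cdot q=O(M^{-1/2})$, which follows from (T2) for $\xi_\mu$. Strong convexity now gives
$$\delta_\mu:=\hat w-w^\mu=-\ell'(\tilde u_\mu)H_\mu^{-1}\xi_\mu+e_\mu,\qquad|e_\mu|=O(M^{-1}).\tag{15}$$
In particular $|\delta_\mu|=O(M^{-1/2})$ and $u_\mu:=\xi_\mu\cdot\hat w=\tilde u_\mu+O(M^{-1/2})$. If $v$ does not depend on sample $\mu$ and $|v|=O(\rho)$, then
$$v\cdot\delta_\mu=O(\rho/M).\tag{16}$$

Write $\bar w=\mathbb E\hat w$, $\Delta=\hat w-\bar w$ and $\sigma^2=\mathbb E|\Delta|^2$. By (16), omitting one sample changes $\Delta^\top B\Delta$ by $O(M^{-1})$. The same holds for $M^{-1}\sum_\nu F(u_\nu)$ when $F,F',F''$ are bounded, by a Taylor expansion and (16) with $v=\sum_{\nu\neq\mu}F'(\xi_\nu\cdot w^\mu)\xi_\nu$. By the Efron–Stein inequality, both quantities have variance $O(M^{-1})$. Uniform approximation extends the concentration to bounded Lipschitz $F$.

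### B.3 The response

Let $H$ be the full Hessian at $\hat w$, and put $H'_\mu=H-\ell''(u_\mu)\xi_\mu\xi_\mu^\top$. By (16), $\max_{\nu\ne\mu}|\xi_\nu\cdot\delta_\mu|=O(M^{-1/4})$. Hence $\|(H'_\mu)^{-1}-H_\mu^{-1}\|=O(M^{-5/4})$. By (T3), the quadratic forms $\xi_\mu^\top(H'_\mu)^{-1}B\xi_\mu$ and $\xi_\mu^\top H_\mu^{-1}B\xi_\mu$ both equal $\operatorname{Tr}(BH^{-1})+o(1)$.

Put $\hat\chi=\operatorname{Tr}H^{-1}$. Expanding $\operatorname{Tr}(BHH^{-1})$ with the Sherman–Morrison formula gives
$$\frac{\operatorname{Tr}B}M=\operatorname{Tr}(BH^{-1})\Big[\frac1M\sum_\mu\frac{\ell''(u_\mu)}{1+\hat\chi\ell''(u_\mu)}+\lambda\Big]+o(1).\tag{17}$$
For $B=I$, the main term on the right is a Lipschitz function of $\hat\chi$ with slope at least $\lambda$. It concentrates at each fixed argument. Thus $\hat\chi=\chi+o(1)$ for a deterministic $\chi$ bounded above and below. It follows that $\operatorname{Tr}(BH^{-1})=\chi\operatorname{Tr}B/n+o(1)$. With $f$ defined using this $\chi$, we also have $\ell'(u_\mu)=f(y_\mu)+o(1)$.

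### B.4 The noise

Let $\mathbb E_k$ denote conditioning on the first $k$ samples. Then $\Delta=\sum_kd_k$, where $d_k=(\mathbb E_k-\mathbb E_{k-1})\delta_k$. By (16) and Burkholder's inequality,
$$v\cdot\Delta=O(M^{-1/2})\quad\text{for deterministic unit vectors }v.\tag{18}$$

Put $\Gamma=\sum_k\mathbb E_{k-1}d_kd_k^\top$. By (15), its $k$th summand has norm $\lesssim M^{-2}+\mathbb E_{k-1}|e_k|^2$, so $\|\Gamma\|=O(M^{-1})$. The difference $|B\Delta|^2-\operatorname{Tr}(B\Gamma B)$ is the sum of the martingale differences
$$2B(\mathbb E_{k-1}\Delta)\cdot Bd_k+|Bd_k|^2-\mathbb E_{k-1}|Bd_k|^2,$$
each of which is $O(M^{-1})$. Hence $\operatorname{Tr}(B\Gamma B)=\mathbb E|B\Delta|^2+o(1)$.

Now take a fresh sample $\xi$. Given $\xi$, the sum $\xi\cdot B\Delta=\sum_k\xi\cdot Bd_k$ is a martingale. Its increments are $O(M^{-1/2})$. By (T3), its predictable variance is $\xi^\top B\Gamma B\xi=\mathbb E|B\Delta|^2+o(1)$. The martingale central limit theorem [27, Corollary 3.1], applied conditionally on $\xi$ along subsequences, shows that the sum is asymptotically Gaussian and independent of $\xi$.

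Taking linear combinations of $I$ and $B$, the same holds jointly for $\xi\cdot\Delta$ and $\xi\cdot B\Delta$, with covariance $\mathbb E\Delta^\top B\Delta$. Since $\xi\cdot B\delta_\mu=o(1)$, these conclusions also hold with $(\xi,\Delta)$ replaced by $(\xi_\mu,w^\mu-\bar w)$.

Put $y=\xi\cdot\bar w+\sigma z$. The expectation of the stationarity equation, and (17), give
$$|\mathbb Ef(y)\xi+\lambda\bar w|=o(1),\qquad\alpha\chi(\mathbb Ef'(y)+\lambda)=1+o(1).\tag{19}$$
Next take the inner product of the stationarity equation with $B\Delta$. By (15),
$$\xi_\mu\cdot B\Delta=\xi_\mu\cdot B(w^\mu-\bar w)-f(y_\mu)\chi\operatorname{Tr}B/n+o(1).$$
Taking expectations and integrating by parts gives
$$(\mathbb Ef'+\lambda)\,\mathbb E\Delta^\top B\Delta=\chi\,\mathbb Ef^2\operatorname{Tr}B/n+o(1).$$
Together with (19), this yields
$$\sigma^2=\alpha\chi^2\,\mathbb Ef^2+o(1),\qquad\mathbb E\Delta^\top B\Delta=\sigma^2\operatorname{Tr}B/n+o(1).\tag{20}$$

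### B.5 Removing the penalty

Mark the given solution of (3) by a subscript $\circ$, with $w_\circ=C^{1/2}\bar J$ and $\sigma_\circ=\sqrt Q$. Realize both solutions with the same $(\xi,z)$. Put $p=(\bar w,\sigma)$, $p_\circ=(w_\circ,\sigma_\circ)$ and $u=y-\chi f$.

By (19) and (20),
$$\chi\|f\|_2=\sigma/\sqrt\alpha+o(1),\qquad\mathbb Efz=\|f\|_2/\sqrt\alpha-\lambda\sigma+o(1).$$
The same identities hold exactly for the marked solution, with $\lambda=0$. Expand
$$u_\circ-u=\xi\cdot(w_\circ-\bar w)+(\sigma_\circ-\sigma)z-\chi_\circ f_\circ+\chi f$$
and use $\mathbb Eff_\circ\le\|f\|_2\|f_\circ\|_2$. This gives $\mathbb Ef(u_\circ-u)\ge\lambda p\cdot(p-p_\circ)-o(1)$, and likewise $\mathbb Ef_\circ(u-u_\circ)\ge-o(1)$. Adding the two inequalities,
$$\mathbb E\big[(\ell'(u)-\ell'(u_\circ))(u-u_\circ)\big]+\lambda|p|^2\le\lambda\,p\cdot p_\circ+o(1).\tag{21}$$

Therefore $|p|\le|p_\circ|+o(1)$. Let $N\to\infty$ and then $\lambda\to0$. Since $u_\circ$ is tight and $\ell''>0$, (21) gives $u-u_\circ\to0$ in probability. Hence $\|f-f_\circ\|_2\to0$. Also $\|f_\circ\|_2\gtrsim1$, so (20) bounds $\chi$ uniformly in $\lambda$.

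The function $t\mapsto\mathbb E[t\ell''(u_\circ)/(1+t\ell''(u_\circ))]$ has derivative bounded below on bounded intervals. Comparing (19) with (3b) thus gives $\chi-\chi_\circ\to0$. Then $y-y_\circ\to0$ in probability, and in $L^2$ by (T2). This says that $|p-p_\circ|\to0$.

For two exact solutions of (3), the same computation gives (21) with $\lambda=0$ and no error term. Hence they have the same $u$, the same $\chi$ and the same $y$. This proves uniqueness.

Finally, $\hat w$ lies in a ball independent of $\lambda$ with probability tending to one. The normalized unpenalized cost has gradient $-\lambda\hat w$ at $\hat w$. By Lemma 4, for small $\lambda$ it has a unique minimizer, at distance $\lesssim\lambda$ from $\hat w$.

The maximum-norm assertion of Proposition 1 now follows from (18), (T1) and a union bound. The two quadratic assertions follow from (20) with $B=I$ and $B=C^{-1}$, together with the concentration in B.2. The assertion about $F$ follows from B.2–B.4 and $u-u_\circ\to0$. ∎

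## Appendix C. Existence of solutions

Minimize $\mathbb E\ell_a(u)$, where $u=y-V$ and $y=\xi\cdot w+\sigma z$, over the closed convex set of triples $(w,\sigma,V)$ with $\|V\|_2\le\sigma/\sqrt\alpha$.

Put $\rho=\|y\|_2=(|w|^2+\sigma^2)^{1/2}$. By (T1) and (T2), for large $T$ the event $|h|\le T$ carries at least half of $\mathbb E(\xi\cdot w)^2$ and has probability at least one half. On this event, either sign of $s_0$ has conditional probability $\gtrsim1$. Hence $\|y_-\|_2\gtrsim\rho$. By (10), also $\|y_-\|_2-\sigma/\sqrt\alpha\gtrsim\rho$.

By (T2), both bounds persist for $Y=y_-\mathbf 1\{y_-\le T'\rho\}$ when $T'$ is large. Therefore
$$T'\rho\,\mathbb Eu_-\ge\mathbb E(V-y)Y\ge\|Y\|_2\big(\|Y\|_2-\sigma/\sqrt\alpha\big)\gtrsim\rho^2.$$
Since $\ell_a(u)\ge2u_-$ and $\ell_a(0)\le\log2$, a minimizer exists by weak compactness, and it has $\rho\lesssim1$.

Write $f=\ell_a'(u)$ at the minimizer. Variation of $w$ gives (3a). Variation of $V$ gives $V=\chi f$ with $\chi=\sigma/(\sqrt\alpha\|f\|_2)$, which is (3c).

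Now vary $\sigma$ while keeping $V=\sigma f/(\sqrt\alpha\|f\|_2)$, with $f$ frozen. The derivative is $\mathbb Efz-\|f\|_2/\sqrt\alpha$. If $\sigma=0$, then $f$ is independent of $z$ and this derivative is negative, which is impossible. So $\sigma>0$ and the derivative vanishes. Integration by parts then gives (3b).

Finally, $\|u\|_2\lesssim1$ and $|f|\ge1-\tanh(u+1)$ give $\|f\|_2\gtrsim1$. Hence $\chi\lesssim1$. ∎

## Appendix D. Computations for the pseudolikelihood

### D.1 Order parameters at weak coupling

For $Y=\xi\cdot w+z$, (1) and (T2) give $|\mathbb EY|Y||\lesssim\|h\|_2\,\mathbb EY^2$. Thus
$$\mathbb EY_-^2\ge\big(\tfrac12-O(\|h\|_2)\big)\mathbb EY^2.$$
So (10) holds when $\alpha>2$ and $\|h\|_2$ is small in terms of $\alpha$ and $A$. Lemma 3 then gives bounded solutions. By (3b) and (3c), $\chi$ and $Q$ are also bounded below.

The gradient of $\mathbb E\phi(\xi\cdot w)$ at zero has norm $\lesssim\|h\|_2$. Hence $C^{1/2}\bar J\to0$ as $\|h\|_2\to0$. Every limit point of $(\chi,Q)$ solves (3) for the teacher with zero couplings. By uniqueness,
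$$\gamma_\phi\to\gamma(\alpha)\qquad\text{as }\|h\|_2\to0,\tag{22}$$
uniformly for fixed $A$.

At zero couplings, the bounds of Lemma 3 are uniform in $\alpha\ge3$. Equations (3b) and (3c) first give $\chi,Q=O(1/\alpha)$, and then $\chi,Q=1/\alpha+O(\alpha^{-2})$. Therefore, with three derivatives,
$$\phi'=\ell_0'-\chi\ell_0'\ell_0''+\tfrac Q2\ell_0'''+O(\alpha^{-2})=\tanh-1+\alpha^{-1}(1-2\tanh)\operatorname{sech}^2+O(\alpha^{-2}).$$
It follows that
$$(\phi_1,\phi_2,\phi_3,\phi_4)=(-1,1,0,-2)+\alpha^{-1}(1,-2,-2,16)+O(\alpha^{-2}).$$
Substitution in (12) gives $\gamma(\alpha)=4/\alpha+O(\alpha^{-2})$.

### D.2 The graph $\mathsf K_{2,c}$

**Lemma 5.** *Let $\phi$ be the effective PL cost with $(\chi,Q)$ in a fixed compact subset of $(0,\infty)^2$. On $\mathsf K_{2,c}$ with couplings $K=\kappa/\sqrt c$, the minimizer of $\mathbb E\phi(J\cdot x)$ has $J\cdot s=\beta h+ts_k$. As $\kappa\to0$, uniformly in $c\ge3$,*
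$$\beta=b+o(1),\qquad t=(\gamma_\phi+o(1))\binom c3K^6.$$

*Proof.* The stated form follows from symmetry. The spins in $\Omega$ have density proportional to $\cosh^2h$ with respect to the uniform measure, and $\mathbb E[s_k\mid s_\Omega]=\tanh h$. Thus the moments of $h/\kappa$ are bounded and agree up to $o(1)$ with those of a normalized sum of $c$ independent signs. The second-moment matrix of $(h/\kappa,s_k)$ tends to the identity.

The gradient at zero with respect to $(\beta\kappa,t)$ is $O(\kappa)$. Local strong convexity gives $(\beta\kappa,t)=O(\kappa)$.

With $g=\beta h+ts_k$, the stationarity conditions say that
$$R(h,g)=\mathbb E[s_0\phi'(s_0g)\mid s]=\tfrac12[\phi'(g)-\phi'(-g)]+\tfrac12[\phi'(g)+\phi'(-g)]\tanh h$$
is orthogonal to $h$ and $s_k$. Since $R=\phi_1h+\phi_2g+O(\kappa^3)$, we obtain $\beta=b+O(\kappa^2)$. Expanding further and using (12),
$$R=(\phi_1+\phi_2\beta)h+\frac{\phi_2\gamma_\phi}{12}h^3+r(h)+ts_k(\phi_2+o(1)),$$
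where $r(h)=o(\kappa^3)$. All error terms are in $L^p$.

Write $\mu_j=\mathbb Eh^j$, and test against $\eta=s_k-h\,\mathbb E[h\tanh h]/\mu_2$. This function is orthogonal to $h$ and satisfies
$$\mathbb E[\eta\mid h]=-\tfrac13(h^3-h\mu_4/\mu_2)+O(\kappa^5).$$
The condition $\mathbb ER\eta=0$ becomes
$$t(1+o(1))=\frac{\gamma_\phi}{36}(\mu_6-\mu_4^2/\mu_2)+o(\kappa^6).$$
A sum of $c$ independent signs has even moments $c$, $3c^2-2c$ and $15c^3-30c^2+16c$. Hence $\mu_6-\mu_4^2/\mu_2=36\binom c3K^6+o(\kappa^6)$. Since $\binom c3K^6\asymp\kappa^6$, the lemma follows. ∎

*Proof of Theorem 3(iii).* For fixed $c$, the teachers are regular by Lemma 1(b). For $\kappa\le1$, (T1) and (T2) hold with $A$ independent of $c$, as follows. Conditioning on the two vertices of degree $c$ in each copy bounds the norm of the covariance matrix. Newman's inequality then gives the first bound in (14). Finally, the coloring argument of Appendix A, with two colors, gives $C\succeq\frac12\min_i\mathbb E\operatorname{sech}^2h_i\cdot I\gtrsim I$, where $h_i$ is the local field at $i$.

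So D.1 applies uniformly in $c$. By part (i), $\bar J$ vanishes on the other copies. By (22) and Lemma 5, $|\bar J_k|\gtrsim\kappa^6$ for small $\kappa$, whereas $|\bar J_j|\lesssim\kappa/\sqrt c$ for $j\in\Omega$. Choose $c$ large and apply Proposition 1. ∎

### D.3 Expansion on a general graph

Freeze $\phi$ at the solution for the given teacher. We study the minimizer $\theta(J)$ of $\mathbb E_J\phi(\theta\cdot x)$ as a function of all edge couplings $J$, now allowed to be complex. Write $\|J\|_\infty=\max_e|J_e|$.

Take $\tau=\max_e|\tanh J_e|$ so small that $\sum_{m\ge1}(4d^2\tau)^m\le1/2$. At most $d^{2m}$ connected sets of $m$ edges contain a given vertex. Let $Z(W)$ be the sum of $\prod_e\tanh J_e$ over the even subgraphs on a vertex set $W$. Separating the component containing $v$ shows by induction that $Z(W)\ne0$ and $|Z(W\setminus v)|\le2|Z(W)|$.

Write $s_U=\prod_{i\in U}s_i$. The high-temperature expansion then bounds $|\mathbb E_Js_U|$ by $\sum_F(4\tau)^{|F|}$. The sum runs over edge sets $F$ whose odd-degree vertices are exactly $U$ and whose components all meet $U$. This sum is at most $(3/2)^{|U|}$.

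For $j\notin U$, every component of an edge set contributing to $\mathbb E_Js_js_U$ meets $U$ by parity, and the edge set determines $j$. Therefore, for odd $|U|$,
$$\sum_j|\mathbb E_Js_js_U|\le(|U|+1)(3/2)^{|U|}\lesssim2^{|U|}.\tag{23}$$

The norm $\|\sum_Ug_Us_U\|_*=\sum_U|g_U|2^{|U|}$ is submultiplicative. The function $\phi'$ is entire, with $|\phi'(t)|\le2e^{(\operatorname{Im}t)^2/2Q}$. Hence the odd function $s_0\phi'(s_0\,\theta\cdot s)$ is analytic in $\theta$ and bounded in this norm for $\sum_j|\theta_j|<1$. By (23),
$$T(\theta,J)=\big(\mathbb E_J[x_j\phi'(\theta\cdot x)]\big)_j$$
is an analytic map into $\ell^1$ on a product of balls in $\ell^1\times\ell^\infty$. The radii and the bound on $T$ are independent of the graph.

We have $T(0,0)=0$ and $\partial_\theta T(0,0)=\phi_2I$. Cauchy estimates and the contraction principle give a bounded analytic zero $\theta(J)$ for $\|J\|_\infty<r$, with $r$ independent of the graph. For real $J$, this zero is the minimizer. In particular $\bar J_k$ is the value of $\theta_k$ at the teacher's couplings.

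Consider a monomial in the Taylor series of $\theta_k$. Its coefficient is unchanged if all couplings absent from the monomial are set to zero. By the argument for part (i), the coefficient vanishes unless the remaining edges contain a theta graph. So there are no terms of degree below $L$. The terms of degree $L$ are multiples of $\prod_{e\in\Theta}J_e$, and each coefficient can be computed on $\Theta$ alone.

On $\Theta$, part (i) shows that $\theta$ is supported on $k$ and the three neighbors of $0$. Summing out the other spins leaves $\mathsf K_{2,3}$, with each remaining path replaced by the coupling $\operatorname{artanh}\prod_e\tanh J_e$. On $\mathsf K_{2,3}$, the lowest term of $\theta_k$ is a multiple of the product of the six couplings. Lemma 5 with $c=3$ identifies the multiple as $\gamma_\phi$.

Cauchy estimates along the ray through the teacher's couplings now give
$$\bar J_k=\gamma_\phi\sum_{|\Theta|=L}\prod_{e\in\Theta}J_e^*+O\big((K/r)^{L+1}\big).$$
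The number of terms is bounded in terms of $d$ and $L$. Lemma 1(a) and (22) complete the proof of (13). ∎

## References

[1] A. Abbara, Y. Kabashima, T. Obuchi and Y. Xu, *Learning performance in inverse Ising problems with sparse teacher couplings*, arXiv:1912.11591.

[2] J. Besag, J. R. Stat. Soc. B 36 (1974).

[3] E. Aurell and M. Ekeberg, arXiv:1107.3536.

[4] L. Bachschmid-Romano and M. Opper, arXiv:1705.05403.

[5] J. Berg, arXiv:1611.04281.

[6] E. J. Candès and P. Sur, Ann. Statist. 48 (2020).

[7] P. Sur and E. J. Candès, arXiv:1803.06964.

[8] S. Yadlowsky, T. Yun, C. McLean and A. D'Amour, arXiv:2103.12725.

[9] E. Massa, M. Jonker and A. Coolen, arXiv:2209.04270.

[10] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, arXiv:2604.03146.

[11] T. Zhang, C. Louart, M. Tiomoko and Z. Liao, arXiv:2611.27754.

[12] S. Park and E. R. Lee, arXiv:2611.25395.

[13] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu, *On robust regression with high-dimensional predictors*, PNAS 110 (2013).

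[14] D. Bean, P. Bickel, N. El Karoui and B. Yu, *Optimal M-estimation in high-dimensional regression*, PNAS 110 (2013).

[15] H. Taheri, R. Pedarsani and C. Thrampoulidis, arXiv:2002.07284.

[16] L. A. Stefanski and R. J. Carroll, Biometrika 74 (1987).

[17] D. Firth, Biometrika 80 (1993).

[18] T. Tanaka, IEEE Trans. Inf. Theory 48 (2002).

[19] P.-L. Loh and M. J. Wainwright, arXiv:1212.0478.

[20] J. Bento and A. Montanari, arXiv:1110.1769.

[21] P. Ravikumar, M. J. Wainwright and J. Lafferty, Ann. Statist. 38 (2010).

[22] C. M. Newman, *Gaussian correlation inequalities for ferromagnets*, Z. Wahrsch. Verw. Gebiete 33 (1975).

[23] M. Aizenman, Commun. Math. Phys. 86 (1982).

[24] D. Weitz, *Counting independent sets up to the tree threshold*, STOC 2006.

[25] R. Vershynin, arXiv:1011.3027.

[26] P. Yaskov, *Necessary and sufficient conditions for the Marchenko–Pastur theorem*, Electron. Commun. Probab. 21 (2016).

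[27] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
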